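\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sS}{\vec\sigma\cdot\vec S}

\begin{document}

\title{Optimal inputs and the Heisenberg limit in system identification for quantum Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how accurately the coupling constant $\theta$ of a quantum Markov chain can be estimated from $n$ output atoms, when their input state is chosen freely and the cavity is inaccessible. For chains which relax to a pure state in both directions of time, such as atom masers, we show that the largest quantum Fisher information of the output is asymptotically $n^2w(\theta)^2$ with $w(\theta)>0$, and that the local minimax risk is $\pi^2/(nw(\theta))^2$. Feeding the output back into the cavity increases the Fisher information constant if and only if an extremal eigenspace of the interaction contains no product vector. For the exchange interaction with a cavity of any finite dimension we find $w$ explicitly; for the swap of two qubits it equals $\ln 2$. In this model a single input, built from the ground states of the Heisenberg ferromagnet and antiferromagnet, is asymptotically optimal for all values of the coupling at once.
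\end{abstract}
\maketitle

\section{Introduction}

The asymptotic Fisher information of a memoryless quantum channel is by now well understood. For $n$ uses of a unitary channel, entangled probes raise it from order $n$ to order $n^2$, the Heisenberg limit \cite{GLM}. For noisy channels the optimal scaling and its constant are also known \cite{ZJ}, and the constant cannot be improved by feeding earlier outputs into later inputs \cite{KGAD}.

Quantum Markov chains are the simplest channels with memory. In an atom maser, $d$-level atoms cross a cavity of dimension $2\le k<\infty$ one at a time. Each interacts with it through $U_\theta=\exp(-i\theta H)$, where $H$ is a known hamiltonian on $\C^d\otimes\C^k$ and $\theta$ is unknown. Numbering the atoms in order of arrival, the total evolution is
\begin{equation}
U_\theta(n):=U_\theta^{(n)}\cdots U_\theta^{(1)} .
\end{equation}
The cavity starts in an arbitrary fixed state, independent of $\theta$, and can be neither controlled nor measured.

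Gu\c{t}\u{a} \cite{Guta} showed that for identically prepared atoms the Fisher information of a mixing chain is linear in $n$. He also found an example where it is quadratic. However, this happens only at the non-mixing point $\theta=0$, and the information then sits in the cavity, out of reach. He left the optimisation of the input state open. We ask the following: can an entangled input move the quadratic information into the {\it output}, at the points where the chain {\it is} mixing? If so, what is the best constant, and which input attains it?

Later work on Markov chains established asymptotic normality and efficient measurements for a fixed product input \cite{GK,GKG,GG,GGG}. Quadratic scaling was found for non-ergodic or nearly non-ergodic dynamics \cite{CG,MGLG} and, with energy as the resource, for linear systems \cite{GY}. For general processes with memory, feedback can give a large advantage \cite{Yang}, and the optimal Fisher information is given by a semidefinite program of size exponential in $n$ \cite{AY}. The closest asymptotic results are \cite{KAD} and \cite{MCLZ}. The first gives upper bounds, not guaranteed to be tight, by cutting the process into blocks. The second gives sufficient conditions for quadratic scaling under fast error correction, for a parameter acting on the probe. These works do not determine the optimal constant in our problem.

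In Theorem \ref{th.fisher} we show that, if the chain can be relaxed to a pure state, the optimal Fisher information of the output is always quadratic. We identify the constant with and without feedback, and decide exactly when the two agree. In Theorem \ref{th.risk} we find the corresponding local minimax risk.

The constant without feedback is the spectral width per atom of a many-body operator. One should therefore not expect a formula for it in general, and the optimal input that we construct depends on $\theta$. Both difficulties disappear for the exchange interaction, where the coupling constant is the spectral parameter of an integrable spin chain. Theorem \ref{th.exchange} gives the constant for every $\theta$ and $k$, and Theorem \ref{th.global} gives an optimal input which depends on neither.

The next two sections collect the tools from statistics and ergodic theory. They are followed by the general results, the exchange example and some open problems. A spin chain estimate is proved in the appendix.

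\section{Fisher information and risk at the Heisenberg limit}

In this section we review two measures of precision. At the Heisenberg limit the Cram\'er-Rao bound is not attainable in a single run, so they have to be treated separately.

\subsection{Generators and quantum Fisher information}

For a selfadjoint matrix $G$, let $\lambda_+(G)$ and $\lambda_-(G)$ be its largest and smallest eigenvalues, and let $\Delta(G):=\lambda_+(G)-\lambda_-(G)$. The {\it generator} of a smooth unitary family $V_\theta$ is $G_V:=iV_\theta^\dagger\partial_\theta V_\theta$. It satisfies
\begin{equation}\label{eq.cocycle}
G_{WV}=G_V+V^\dagger G_WV .
\end{equation}
The quantum Fisher information $F$ of a family of vectors $V_\theta\Xi$ is four times the variance of $G_V$ in $\Xi$, and $F$ does not increase under partial traces \cite{Helstrom,BC}. For any marginal $\rho_\theta$ of $V_\theta\Xi$ and any observable with $\|A\|\le1$, we have
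\begin{equation}\label{eq.F}
|\partial_\theta\Tr(\rho_\theta A)|\le\sqrt{F(\rho_\theta)}\le\Delta(G_V).
\end{equation}

\subsection{Phase estimation}

Let $\eta_1,\dots,\eta_r$ be orthonormal, and consider the states \cite{BDM}
\begin{equation}\label{eq.sine}
\Psi_\alpha=\sum_{l=1}^rc_le^{-il\alpha}\eta_l,\qquad c_l:=\sqrt{\frac2{r+1}}\,\sin\frac{\pi l}{r+1}.
\end{equation}
We use the measurement $|f_y\rangle\langle f_y|\,dy/2\pi$ with $f_y=\sum_le^{-ily}\eta_l$, completed arbitrarily on the orthogonal complement. Its outcome satisfies
$$
\E|e^{iy}-e^{i\alpha}|^2=\sum_{l=0}^r(c_{l+1}-c_l)^2=4\sin^2\frac{\pi}{2r+2}\le\frac{\pi^2}{r^2}.
$$
Suppose $\alpha$ lies in a known interval $J$ of length $|J|\le1$, and let $\hat\alpha$ be the point of $J$ nearest to $y$ on the circle. It is no further from $\alpha$ than $y$ is. The root mean square error is a seminorm of the state vector, bounded by $|J|$ times its norm. Hence, if the measurement is applied to an arbitrary unit vector $\Psi$, then
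\begin{equation}\label{eq.phase}
\left[\E(\hat\alpha-\alpha)^2\right]^{1/2}\le(1+|J|)\frac\pi r+|J|\,\|\Psi-\Psi_\alpha\| .
\end{equation}
The factor $\pi$ cannot be improved. We need this result of G\'orecki {\it et al.} \cite{GDWB} in the following form.

\begin{lem}\label{lem.band}
For all $B\ge0$ and $\epsilon>0$ there is an $R$ with the following property. Let $\Psi_u=\sum_\lambda e^{-iu\lambda}v_\lambda$ be a unit vector for all real $u$, where $\lambda$ runs over a finite subset of an interval of length $B$. Then every estimator satisfies
$$\sup_{|u|\le R}\E_u(\hat u-u)^2\ge\frac{\pi^2}{(B+\epsilon)^2}-\epsilon .$$
\end{lem}

\begin{proof}
Take $g$ with $\int|g|^2=1$ and Fourier transform in $C_c^\infty(0,\epsilon)$, and choose $R$ such that $\int_{|u|>R}4u^2|g(u)|^2du\le\epsilon$. We may clip $\hat u$ to $[-R,R]$. After a dilation, it is the outcome of measuring a bounded observable $Q$. The smooth function
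$$f(\lambda)=(2\pi)^{-1/2}\int e^{i\lambda(u-Q)}g(u)\Psi_u\,du$$
has $L^2$ norm one and is supported in an interval of length $B+\epsilon$. By the Plancherel identity and Wirtinger's inequality,
$$\int|g(u)|^2\,\E_u(\hat u-u)^2du=\int\|f'(\lambda)\|^2d\lambda\ge\frac{\pi^2}{(B+\epsilon)^2}.$$
The region $|u|>R$ contributes at most $\epsilon$ to the left side.
\end{proof}

\section{Mixing chains with a vacuum}

A unitary $U$ and an input vector $\psi$ define the transition operator $T_*(\rho)=\Tr_a(U\,|\psi\rangle\langle\psi|\otimes\rho\,U^\dagger)$, where $\Tr_a$ is the trace over the atom. The pair $(U,\psi)$ is {\it mixing} if $T_*^b(\rho)$ has the same limit for all states $\rho$ as $b\to\infty$.

We say that the chain {\it has a vacuum} at $\theta$ if there are unit vectors $\psi,\psi'\in\C^d$ and $\varphi\in\C^k$ such that
$$U_\theta(\psi\otimes\varphi)=\psi'\otimes\varphi,$$
and both $(U_\theta,\psi)$ and $(U_\theta^\dagger,\psi')$ are mixing. This is the usual situation in a maser, where ground state atoms empty the cavity. It holds for the XY model of \cite{Guta} when $\sin\theta\ne0$, and for the truncated Jaynes-Cummings model away from its trapping angles.

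In finite dimensions, mixing is exponentially fast in the completely bounded norm. Thus $b$ atoms in the state $\psi$, discarded afterwards, {\it reset} the cavity to $\varphi$. Until Section \ref{sec.example} we take $b=\lceil c\log n\rceil$, with $c$ such that the reset error of both chains is at most $n^{-4}$.

Running a reset backwards loads any desired state into the cavity. This idea comes from \cite{WBKM,BG}, and we apply it to eigenvectors of a generator.

\begin{lem}\label{lem.load}
Suppose the chain has a vacuum at $\theta$. Let $V$ be a smooth unitary family on $\mathcal H\otimes\C^k$ with $\|G_V\|\le n\|H\|$ at $\theta$, and let $\lambda$ be an eigenvalue of $G_V$. Let $W$ be $V$ preceded by the passage of $b$ additional atoms and followed by that of $b$ more. Then there are unit vectors $\xi,\eta$ of $\mathcal H$ and these $2b$ atoms such that
\begin{equation}\label{eq.load}
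\|W(\xi\otimes\varphi)-\eta\otimes\varphi\|=O(n^{-2}),\qquad\|(G_W-\lambda)(\xi\otimes\varphi)\|=O(\log n).
\end{equation}
The constants do not depend on $V$.
\end{lem}

\begin{proof}
Let $\Psi$ be a unit eigenvector for $\lambda$. Put $\Xi=U_\theta(b)^\dagger(\psi'^{\otimes b}\otimes\Psi\otimes\psi^{\otimes b})$, where $U_\theta(b)$ acts on the first $b$ atoms and the cavity. The cavity marginal of $\Xi$ is within $n^{-4}$ of $|\varphi\rangle\langle\varphi|$ because $(U_\theta^\dagger,\psi')$ is mixing. The same holds for $W\Xi$ because $(U_\theta,\psi)$ is mixing. Hence $\Xi$ and $W\Xi$ are within $O(n^{-2})$ of unit vectors $\xi\otimes\varphi$ and $\eta\otimes\varphi$. Finally, \eqref{eq.cocycle} gives $\|(G_W-\lambda)\Xi\|\le2b\|H\|$ and $\|G_W-\lambda\|=O(n)$.
\end{proof}

\section{Main results}

We first optimise the Fisher information, with and without feedback, and then the risk. Both are governed by the generator of $U_\theta(n)$,
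\begin{equation}\label{eq.Gn}
G_n=\sum_{j=1}^nU_\theta(j-1)^\dagger H^{(j)}U_\theta(j-1).
\end{equation}
By \eqref{eq.cocycle}, $\lambda_+(G_n)$ is subadditive and $\lambda_-(G_n)$ is superadditive. We can therefore define
$$
e_\pm:=\lim_{n\to\infty}\frac{\lambda_\pm(G_n)}n,\qquad w(\theta):=e_+-e_-=\inf_n\frac{\Delta(G_n)}n .
$$

\subsection{Optimal Fisher information and feedback}

Let $F_n(\theta)$ be the supremum of the quantum Fisher information of the output, over all input states of $n$ atoms and an ancilla. The ancilla is counted as part of the output. Let $F_n^{\rm fb}(\theta)$ be the supremum when arbitrary operations on the atoms and the ancilla are also allowed between the $n$ passages. In both cases the cavity is traced out.

\begin{thm}\label{th.fisher}
Suppose the chain has a vacuum at $\theta$. Then
$$
\sqrt{F_n(\theta)}=nw(\theta)+O(\log n),\qquad\sqrt{F_n^{\rm fb}(\theta)}=n\Delta(H)+O(\log n),
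$$
and $0<w(\theta)\le\Delta(H)$. Moreover, $w(\theta)=\Delta(H)$ if and only if the eigenspaces of both $\lambda_+(H)$ and $\lambda_-(H)$ contain a product vector.
\end{thm}

Thus the hidden cavity costs nothing at leading order, whereas the use of a fresh atom at each step generally does. The reason is monogamy of entanglement: the cavity cannot share an extremal entangled state with every atom.

Before proving the theorem we give two illustrations. In the XY model $H=i(\sigma_+\otimes\sigma_--\sigma_-\otimes\sigma_+)$ of \cite{Guta}, the optimal output information is quadratic whenever $\sin\theta\ne0$. Here $G_2$ is unitarily equivalent to $H^{(1)}+H^{(2)}$, whose extreme eigenvalues are $\pm\sqrt2$. So $w\le\sqrt2$ while $\Delta(H)=2$, and feedback at least doubles the asymptotic information.

The gain from feedback is unbounded over all chains. Fix $\theta\notin2\pi\mathbb Z$, let $d=k$ be even, and take
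$$H=|\zeta\rangle\langle\zeta|+\epsilon P_{\rm as},\qquad\zeta=k^{-1/2}\sum_{j\le k/2}\left(|2j-1,2j\rangle-|2j,2j-1\rangle\right),$$
where $P_{\rm as}$ is the antisymmetric projection. For small $\epsilon>0$, the maps $v\mapsto(\one\otimes\langle1|)U_{\pm\theta}(|1\rangle\otimes v)$ are diagonal and invertible, so $\psi=\psi'=\varphi=|1\rangle$ is a vacuum. At $\epsilon=0$ we have $\|H^{(i)}H^{(j)}\|=1/k$ for $i\ne j$. Hence, for fixed $m$ and $k\to\infty$, $G_m-\sum_jH^{(j)}\to0$ and $\Delta(G_m)\to1$. For large $k$ and small $\epsilon$ this gives $w\le2/m$, while $\Delta(H)\ge1$.

\begin{proof}[Proof of Theorem \ref{th.fisher}]
{\it Step 1: speed of convergence.} Apply Lemma \ref{lem.load} to $V=U_\theta(n)$ and $\lambda=\lambda_+(G_n)$, and feed the chain with $(\psi^{\otimes b}\otimes\xi)^{\otimes r}$. Each copy of $\xi$ meets a cavity which is uncorrelated with it and within $n^{-4}$ of $|\varphi\rangle\langle\varphi|$. By \eqref{eq.cocycle} and \eqref{eq.load}, the mean of $G_{r(n+3b)}$ is at least $r(\lambda_+(G_n)-O(\log n))$. Letting $r\to\infty$ gives $(n+3b)e_+\ge\lambda_+(G_n)-O(\log n)$, while subadditivity gives $ne_+\le\lambda_+(G_n)$. The same argument applies to $\lambda_-$, so
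\begin{equation}\label{eq.speed}
\lambda_\pm(G_n)=ne_\pm+O(\log n).
\end{equation}

{\it Step 2: the Fisher informations.} Purify the initial state and dilate any intermediate operations to unitaries. Then \eqref{eq.cocycle} and \eqref{eq.F} give $\sqrt{F_n}\le\Delta(G_n)$ and $\sqrt{F_n^{\rm fb}}\le n\Delta(H)$.

For the lower bounds let $m=n-3b$. Without feedback take $V=U_\theta(m)$. With feedback let one atom pass $m$ times, so that $V=U_\theta^m$ and $G_V=mH$. Lemma \ref{lem.load} gives vectors $\xi_\pm,\eta_\pm$ for the eigenvalues $\lambda_\pm(G_V)$. We make each pair orthogonal by attaching orthogonal states of an ancilla, and put
$$\xi=(\xi_++\xi_-)/\sqrt2,\qquad A=i\left(|\eta_-\rangle\langle\eta_+|-|\eta_+\rangle\langle\eta_-|\right).$$
The observable $A$ does not act on the cavity. If the cavity starts in $\varphi$, then \eqref{eq.load} gives
$$
\partial_\theta\langle A\rangle=2\,{\rm Re}\left\langle AW(\xi\otimes\varphi),-iWG_W(\xi\otimes\varphi)\right\rangle=\Delta(G_V)+O(\log n).
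$$
For another initial state we spend the remaining $b$ atoms on a preliminary reset, which produces a cavity state $\rho_\theta$. Then $\langle A\rangle=\Tr(\rho_\theta B_\theta)$, where $\|B_\theta\|\le1$, $\|\partial_\theta B_\theta\|\le2n\|H\|$ and $\|\partial_\theta\rho_\theta\|_1\le2b\|H\|$. The derivative therefore changes by $O(\log n)$. Both formulas now follow from \eqref{eq.F} and \eqref{eq.speed}.

{\it Step 3: positivity.} We use the standard martingale decomposition of an additive functional. Let $\tau$ be the normalised trace, $\|Y\|_2^2=\tau(Y^\dagger Y)$, and $U=U_\theta$. Define the unital, trace preserving map
$$\bar T(X)=d^{-1}\Tr_a\left(U^\dagger(\one\otimes X)U\right).$$
It is an isometry followed by an orthogonal projection, so $\bar T(X)=X$ implies $U^\dagger(\one\otimes X)U=\one\otimes X$. Such an $X$ is fixed by the dual of $T_*$, and is a scalar by mixing. Hence ${\rm Id}-\bar T$ is invertible on traceless matrices. Put
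$$
H_0=H-\tau(H),\qquad X=({\rm Id}-\bar T)^{-1}(d^{-1}\Tr_aH_0),\qquad\tilde H=H_0+U^\dagger(\one\otimes X)U-\one\otimes X .
$$
Then $\Tr_a\tilde H=0$, so the terms on the left of
$$
\sum_{j=1}^nU_\theta(j-1)^\dagger\tilde H^{(j)}U_\theta(j-1)=G_n-n\tau(H)+U_\theta(n)^\dagger XU_\theta(n)-X
$$
are mutually orthogonal. Since $H_0$ commutes with $U$, we have $\tau(H_0\tilde H)=\tau(H_0^2)$, and hence $\|\tilde H\|_2\ge\|H_0\|_2$. It follows that
$$\Delta(G_n)\ge\|G_n-\tau(G_n)\|_2\ge\sqrt n\,\|H_0\|_2-2\|X\|_2 .$$
Mixing with $k\ge2$ forces $H_0\ne0$. If $w$ were zero, \eqref{eq.speed} would give $\Delta(G_n)=O(\log n)$, a contradiction.

{\it Step 4: the case of equality.} We have $\lambda_-(H)\le e_-\le e_+\le\lambda_+(H)$. If $v\otimes v'$ is a top eigenvector of $H$, then $v^{\otimes n}\otimes v'$ is an eigenvector of $G_n$ with eigenvalue $n\lambda_+(H)$, so $e_+=\lambda_+(H)$.

Conversely, if $e_+=\lambda_+(H)$ then $\lambda_+(G_n)=n\lambda_+(H)$ for all $n$. A top eigenvector $\Psi$ of $G_n$ is then a top eigenvector of each term in \eqref{eq.Gn}. By induction on $j$, we get $H^{(j)}\Psi=\lambda_+(H)\Psi$ and $U_\theta(j)\Psi\propto\Psi$ for all $j\le n$. Averaging over permutations of the atoms gives an atom-cavity state which is supported in the top eigenspace of $H$ and has a symmetric extension to $n$ atoms. A limit point of these states has such extensions for every $n$, and is therefore separable \cite{DPS}. Its support contains a product vector. The argument for $e_-$ is identical.
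\end{proof}

\subsection{The local minimax risk}

The theorem suggests the local parametrisation $\theta=\theta_0+u/n$. Let
$$\mathcal R_n(R):=\inf\,\sup_{|u|\le R}\,n^2\,\E_\theta(\hat\theta_n-\theta)^2,$$
where the infimum is over input states, output measurements and estimators, without feedback.

\begin{thm}\label{th.risk}
If the chain has a vacuum at $\theta_0$, then
$$
\lim_{R\to\infty}\liminf_{n\to\infty}\mathcal R_n(R)=\lim_{R\to\infty}\limsup_{n\to\infty}\mathcal R_n(R)=\frac{\pi^2}{w(\theta_0)^2}.
$$
\end{thm}

\begin{proof}
We may restrict the estimator of $u$ to $[-R,R]$. Changes of the state which vanish uniformly in $|u|\le R$ then do not affect the limits.

For the lower bound, fix $m$ and split the atoms into $\lfloor n/m\rfloor$ blocks of size $m$ and a remainder. On each block
$$U_{\theta_0+u/n}(m)=U_{\theta_0}(m)e^{-iuG_m/n}+O(n^{-2}).$$
Dropping the error terms, and putting $u=0$ on the remainder, changes $U_\theta(n)$ by $O(1/n)$ in norm. For any purified input, the resulting family satisfies the hypothesis of Lemma \ref{lem.band} with $B=\Delta(G_m)/m$. We then let $\epsilon\to0$ and $m\to\infty$.

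For the upper bound, let $m=\lceil\sqrt n\rceil$ and $r=\lfloor(n-b)/(m+2b)\rfloor$. The first $b$ atoms reset the cavity, with error $O(b/n)$ for $|u|\le R$. Apply Lemma \ref{lem.load} at $\theta_0$ to $V=U_\theta(m)$ and $\lambda_\pm(G_m)$. Since $\|\partial_\theta^2W\|=O(n)$, Taylor's formula together with \eqref{eq.load} and \eqref{eq.speed} gives
$$
W_{\theta_0+u/n}(\xi_\pm\otimes\varphi)=e^{-iume_\pm/n}\,\eta_\pm\otimes\varphi+O(n^{-1}\log n).
$$
Use the input $\sum_lc_l\,\xi_+^{\otimes l}\otimes\xi_-^{\otimes(r-l)}\otimes|l\rangle$. Up to a global phase and an error $O(rn^{-1}\log n)=o(1)$, the cavity ends in $\varphi$ and the output is \eqref{eq.sine} with $\alpha=umw(\theta_0)/n$. Since $rm/n\to1$, inequality \eqref{eq.phase} bounds the root mean square error for $u$ by $\pi/w(\theta_0)+o(1)$.
\end{proof}

\section{Example: the exchange interaction}\label{sec.example}

In this section the atoms are qubits and the cavity is a spin $\vec S$ of size $s=(k-1)/2$. We take
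$$H=(s-\sS)/k,\qquad0<\theta<2\pi .$$
This is the projection onto total spin $s-\frac12$, so $\Delta(H)=1$. For $k=2$, $U_\theta$ is the partial swap of \cite{Scarani}.

Let $\psi=\psi'=|\!\uparrow\rangle$, and let $\varphi$ be the highest weight vector. With this input $S_z$ never decreases, and below $s$ it increases with probability at least a constant times $\sin^2(\theta/2)$. The same holds for $U_\theta^\dagger$. So the chain has a vacuum, and the mixing rate is uniform on compact subsets of $(0,2\pi)$.

For even $n$, let $\Omega_n$ be the ground state of the antiferromagnetic Heisenberg ring $\sum_{j=1}^n\vec\sigma^{(j)}\cdot\vec\sigma^{(j+1)}$. It is unique and is a singlet \cite{LM}.

\begin{thm}\label{th.exchange}
For the exchange interaction,
\begin{equation}\label{eq.w}
w(\theta)=\sum_{j=0}^\infty\frac{(-1)^j\,k\,(k+2j)}{k^2+4j(j+k)\sin^2(\theta/2)},
\end{equation}
and for every $n$
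\begin{equation}\label{eq.finite}
0\le\Delta(G_n)-nw(\theta)\le\frac{k\ln k}{4\sin^2(\theta/2)} .
\end{equation}
For even $n$ and any unit vector $v\in\C^k$,
\begin{equation}\label{eq.eigen}
\|(G_n-nw(\theta))(\Omega_n\otimes v)\|=O(\log n),
\end{equation}
uniformly on compact subsets of $(0,2\pi)$.
\end{thm}

For the full swap, $k=2$ and $\theta=\pi$, the generator $G_n$ is a sum of nearest neighbour singlet projections, and $w=\ln2$ is Hulth\'en's ground state energy \cite{Hulthen}. In general $G_n$ has interactions of all ranges, but by \eqref{eq.eigen} the same state stays at the top of its spectrum. As $\theta\to0$, formula \eqref{eq.Phi} below and Stirling's series give $w\to(k-1)/(2k)$. For a qubit cavity, feedback therefore multiplies the optimal Fisher information by $(\ln2)^{-2}\approx2.08$ at the full swap, and by a factor tending to $16$ at weak coupling.

The proof uses the operators
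$$L_k(\mu)=\mu+i\sS,\qquad M_k(\mu)=L_k^{(n)}(\mu)\cdots L_k^{(1)}(\mu),\qquad\mu\in\C,$$
which we define for all $k\ge1$. They are related to the Markov chain by
\begin{equation}\label{eq.lax}
L_k(x+\tfrac i2)=(x+\tfrac{ik}2)\,U_\theta,\qquad x=\tfrac k2\cot\tfrac\theta2 .
\end{equation}
We normalise them with the function
$$
\kappa_k(\mu)=2g_k(\mu)g_k(-\mu),\qquad g_k(\mu)=\frac{\Gamma(\frac{k+3}4+\frac{i\mu}2)}{\Gamma(\frac{k+1}4+\frac{i\mu}2)} .
$$
It is analytic and nonzero for $|{\rm Im}\,\mu|<(k+1)/2$ and positive on the real line. Also $|\kappa_k(\mu)|\sim|\mu|$ as ${\rm Re}\,\mu\to\pm\infty$. From $\Gamma(z+1)=z\Gamma(z)$ we get
\begin{equation}\label{eq.kappa}
\kappa_k(\mu+\tfrac i2)\kappa_k(\mu-\tfrac i2)=\kappa_{k+1}(\mu)\kappa_{k-1}(\mu)=\mu^2+\tfrac{k^2}4 .
\end{equation}
These objects are familiar from the inversion relation method \cite{Baxter}, from the Heisenberg chain with an impurity \cite{AJ}, and from its quasilocal charges \cite{IMP}. There the factor $\C^k$ is closed by a trace. Here it is the cavity, and we need a bound on $M_k$ itself. It is proved in the appendix.

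\begin{lem}\label{lem.chain}
For $k\ge2$ there is a constant $C_k$ such that, for all even $n$ and all unit vectors $v$,
$$\|M_k(\mu)(\Omega_n\otimes v)\|\le C_k\,n^{k^2}|\kappa_k(\mu)|^n,\qquad0\le{\rm Im}\,\mu\le1 .$$
\end{lem}

\begin{proof}[Proof of Theorem \ref{th.exchange}]
With $x$ as in \eqref{eq.lax}, we have $\kappa_k(x+\frac i2)=(x+\frac{ik}2)e^{-i\Phi(\theta)}$, where
\begin{equation}\label{eq.Phi}
\Phi(\theta)=\frac\pi2-2\arg\frac{\Gamma(z+\frac12)}{\Gamma(z)},\qquad z=\frac k4+\frac{ix}2 .
\end{equation}
The logarithmic derivative of $\Gamma(z+\frac12)/\Gamma(z)$ is $2\sum_{j\ge0}(-1)^j/(2z+j)$, and $dx/d\theta=-k/(4\sin^2\frac\theta2)$. Hence $\Phi'(\theta)$ is the series in \eqref{eq.w}.

The function $N(\mu)=M_k(\mu)/\kappa_k(\mu)^n$ is bounded and analytic on the strip $\Sigma=\{|{\rm Im}\,\mu|\le\frac12\}$. On the upper edge it is unitary:
$$N(x+\tfrac i2)=e^{in\Phi(\theta)}U_\theta(n).$$
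On the lower edge we transpose the cavity factor. This reverses the order of the product and, up to a fixed unitary conjugation, changes $\vec S$ to $-\vec S$. It therefore turns each $L_k(x-\frac i2)$ into $L_k(x+\frac i2)^\dagger$, and the partial transpose of $N(x-\frac i2)$ is unitary. So $N(x-\frac i2)$ is a $k\times k$ matrix of contractions, and its norm is at most $k$. By the three lines theorem, for all $k\ge1$,
\begin{equation}\label{eq.three}
\|N(x+\tfrac i2-iy)\|\le k^y,\qquad0\le y\le1 .
\end{equation}
On the other hand,
$$N(x+\tfrac i2-iy)=N(x+\tfrac i2)\left[\one+y\left|\frac{d\theta}{dx}\right|(G_n-n\Phi')\right]+O(y^2).$$
Comparing the two as $y\downarrow0$ gives
\begin{equation}\label{eq.upper}
\lambda_+(G_n)\le n\Phi'(\theta)+\frac{k\ln k}{4\sin^2(\theta/2)} .
\end{equation}

Next, $\chi(x)=N(x+\frac i2)(\Omega_n\otimes v)$ is analytic for $x\in\Sigma$ and has norm one for real $x$. By Lemma \ref{lem.chain} it is bounded on $\Sigma$ by $B=C_kn^{k^2}$, and we may assume $B\ge e$. The three lines theorem gives $\|\chi(x+iy)\|\le B^{2|y|}$. Cauchy's estimate on a circle of radius $1/(2\ln B)$ then gives $\|\chi'(x)\|\le2e\ln B$ for real $x$. In other words,
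$$\|(G_n-n\Phi'(\theta))(\Omega_n\otimes v)\|\le2e\left|\frac{dx}{d\theta}\right|\ln B .$$
Together with \eqref{eq.upper}, this shows that $e_+=\Phi'(\theta)$. Finally $\lambda_-(G_n)=0$, since $G_n\ge0$ annihilates $\psi^{\otimes n}\otimes\varphi$. Thus $w=\Phi'$, and all three claims follow.
\end{proof}

The proof has a simple physical meaning. A polarised string of atoms crosses the cavity unchanged, while an antiferromagnetic string picks up the phase $\Phi(\theta)$ per atom and otherwise varies slowly with $\theta$. By superposing strings of different lengths, we can dispense with the prior knowledge of $\theta$ used in Theorem \ref{th.risk}.

\begin{thm}\label{th.global}
There are input states of $n$ atoms, without ancilla and independent of $\theta$ and $k$, with the following property. For every $k\ge2$ and every compact interval $\Theta\subset(0,2\pi)$, there are output measurements and estimators such that
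$$\limsup_{n\to\infty}\ \sup_{\theta\in\Theta}\ n^2w(\theta)^2\,\E_\theta(\hat\theta_n-\theta)^2\le\pi^2 .$$
\end{thm}

By Theorem \ref{th.risk}, no input gives a smaller constant on any subinterval of $\Theta$. All measurements can be made after the last atom has left the cavity.

\begin{proof}
Let $b=\lceil\ln^2n\rceil$. We call an error negligible if it is $O(n^{-p})$ for every $p$, uniformly on $\Theta$, and we omit such errors from the formulas. The input is a product of probes, each preceded by a reset with $b$ atoms. Up to a negligible error, the probes give independent outputs and each finds the cavity in the state $\varphi$.

The main probe is
$$\xi_r=\sum_{l=1}^rc_l\;\Omega_{2l}\otimes\psi^{\otimes(2r-2l+b)} .$$
To find its output, consider the vector
$$e^{2il\Phi(\theta)}\,U_\theta(2l+b)(\Omega_{2l}\otimes\psi^{\otimes b}\otimes\varphi).$$
By \eqref{eq.cocycle} and \eqref{eq.eigen}, its derivative in $\theta$ is $O(b)$. Its cavity is negligibly close to $\varphi$, so the remaining polarised atoms pass unchanged. Project the cavity onto $\varphi$, normalise, append these atoms, and call the resulting state of the atoms $\eta_l(\theta)$. The output is then
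$$\sum_lc_le^{-2il\Phi(\theta)}\eta_l(\theta),\qquad\|\eta_l(\theta)-\eta_l(\theta')\|\le Cb|\theta-\theta'| .$$
By conservation of the total $z$ component of spin, $\eta_l(\theta)$ has exactly $l$ spins down. Vectors with different $l$ are therefore orthogonal, whatever their parameters.

Suppose that $\theta$ and a guess $\tilde\theta$ lie in a known short interval $I\subset\Theta$. Perform the phase measurement with the vectors $\eta_l(\tilde\theta)$ and $J=2\Phi(I)$, and define $\hat\theta\in I$ by $2\Phi(\hat\theta)=\hat\alpha$. Since $\Phi'=w$ is smooth and positive, \eqref{eq.phase} gives
\begin{equation}\label{eq.stage}
\left[\E(\hat\theta-\theta)^2\right]^{1/2}\le(1+C|I|)\frac{\pi}{2rw(\theta)}+Cb\,|I|\,|\tilde\theta-\theta| .
\end{equation}

Put $n_1=\lceil n^{0.9}\rceil$. The input has three parts. The first consists of $2n_1$ one-atom probes $(|\!\uparrow\rangle+|\!\downarrow\rangle)/\sqrt2$, whose outputs satisfy
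$$\langle\sigma_x+i\sigma_y\rangle=\left(1+(k-1)e^{-i\theta}\right)/k .$$
Measure $\sigma_x$ on half of them and $\sigma_y$ on the others, and let $\theta_1\in\Theta$ be the best fit to the two averages. By Hoeffding's inequality, $\theta$ lies in $I=\Theta\cap[\theta_1-n^{-0.4},\theta_1+n^{-0.4}]$ except with negligible probability.

The second part is $\xi_{n_1}$, measured with $\tilde\theta=\theta_1$. By \eqref{eq.stage} it gives an estimator $\theta_2\in I$ with root mean square error $O(bn^{-0.8})$.

The third part is $\xi_r$ with $r$ as large as possible, so that $2r=n-o(n)$. It is measured with $\tilde\theta=\theta_2$. By \eqref{eq.stage} and Minkowski's inequality, the final root mean square error is at most
$$(1+o(1))\frac{\pi}{nw(\theta)}+O(b^2n^{-1.2}),$$
uniformly on $\Theta$.
\end{proof}

\section{Conclusions and outlook}

For a chain with a vacuum, an entangled input always puts a quadratic amount of information about the coupling constant into the output. The optimal constant is the spectral width per atom of the generator. In contrast to the memoryless case, feedback increases it whenever an extremal eigenspace of the interaction contains only entangled vectors. For the exchange interaction we obtained the constant explicitly, together with a fixed input that attains the minimax risk.

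Several questions remain. The lower bound in Theorem \ref{th.risk} holds for every chain, but our proofs of attainability and of $w>0$ use the vacuum. For the XY model we have no closed form for $w$. The measurement in Theorem \ref{th.global} is collective, and we have not studied how to implement it or how it performs when atoms are lost.

\appendix
\section*{Appendix: Proof of Lemma \ref{lem.chain}}

For arbitrary $n$ and $a_1,\dots,a_n\in\C$, define the transfer matrices
$$t_k(\mu)=\Tr_{\C^k}\left[L_k^{(n)}(\mu+a_n)\cdots L_k^{(1)}(\mu+a_1)\right],$$
so that $t_1(\mu)=\prod_j(\mu+a_j)$. We use the following standard algebraic facts \cite{KRS,KR,KP}; see \cite{KNS} for a review. The operators $t_k(\mu)$, for all $k$ and $\mu$, commute with each other and with the total spin. When all $a_j=0$, they commute with the Heisenberg hamiltonian. For $k\ge2$ they satisfy the T-system
\begin{equation}\label{eq.T}
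t_k(\mu+\tfrac i2)\,t_k(\mu-\tfrac i2)=t_{k+1}(\mu)\,t_{k-1}(\mu)+t_1(\mu+\tfrac{ik}2)\,t_1(\mu-\tfrac{ik}2).
\end{equation}

We first show that, for even $n$ and $a_j=0$, the eigenvalue $\Lambda_k$ of $t_k$ on $\Omega_n$ satisfies
\begin{equation}\label{eq.lower}
|\Lambda_k(\mu)|\ge|\kappa_k(\mu)|^n,\qquad\mu\in\Sigma,\quad k\ge2 .
\end{equation}
The absence of zeros in $\Sigma$ is the usual analyticity property of the ground state \cite{KP}, and rigorous Bethe ansatz asymptotics can be found in \cite{Koz}. We give a direct proof because we need the bound for finite $n$, up to the edges of the strip.

{\it Step 1: a path of eigenvectors.} Let $a_j=(-1)^ji\gamma$ with $0\le\gamma\le\frac12$, and work in the sector with $n/2$ spins down. We have $L_2(a_j)=i(P-\beta_j)$, where $P$ is the swap and $\beta_j=\frac12-(-1)^j\gamma$.

A matrix element $\langle q|t_2(0)|p\rangle$, with $p,q\in\{0,1\}^n$, is a sum over cavity bits $z_0,\dots,z_n=z_0$ satisfying $p_j+z_{j-1}=q_j+z_j$. For $\gamma<\frac12$ the corresponding entries of $P-\beta_j$ are nonzero, and they are negative exactly when $q_j\ne z_{j-1}$. The sign of each term is therefore
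$$i^n(-1)^{\sum_jq_j+\sum_jz_j}=(-1)^{\sum_{j\ {\rm even}}(p_j+q_j)} .$$
So $t_2(0)$ is a nonnegative matrix in the basis $(-1)^{\sum_{j\,{\rm even}}p_j}|p\rangle$. It is irreducible, since every exchange of two neighbours has a nonzero element. Let $\Omega(\gamma)$ be its normalised Perron vector. As $\Omega_n$ is an eigenvector which is positive in this basis \cite{LM}, we have $\Omega(0)=\Omega_n$.

At $\gamma=\frac12$, let $D$ be the product of the singlets on the pairs $(2l-1,2l)$. On a singlet $\vec\sigma^{(1)}=-\vec\sigma^{(2)}$, and $(\sS+\frac12)^2=k^2/4$. Hence $L_k^{(2)}(\mu+\frac i2)L_k^{(1)}(\mu-\frac i2)$ acts there as $\mu^2+k^2/4$, and
\begin{equation}\label{eq.dimer}
t_k(\mu)D=k\,(\mu^2+k^2/4)^{n/2}D .
\end{equation}
Moreover, $P^{(2l)}(P^{(2l-1)}-\one)$ leaves the atoms $2l-1$ and $2l$ in a singlet. So $t_2(0)$ has rank one, with nonzero eigenvalue $2$.

The largest eigenvalue of $t_2(0)$ is thus algebraically simple on all of $[0,\frac12]$, and $\Omega(\gamma)$ extends continuously to $\Omega(\frac12)\propto D$. It is an eigenvector of the total spin, hence a singlet by continuity. It is also an eigenvector of every $t_k(\mu)$. The eigenvalue $\Lambda_k(\mu)$ is a polynomial of degree $n$ with leading coefficient $k$, and depends continuously on $\gamma$.

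Transposition in $\C^k$ shows that the reflection $j\mapsto n+1-j$ conjugates $t_k(\mu)$ into $t_k(-\mu)$. The reflection thus commutes with $t_2(0)$ and fixes $\Omega(\gamma)$ up to a sign, so $\Lambda_k$ is even. Since $t_k(iy)$ is a real matrix for real $y$, and $\Omega(\gamma)$ is a real vector, $\Lambda_k$ has real coefficients.

{\it Step 2: no zeros in the strip.} Let $Z$ be the set of $\gamma$ for which no $\Lambda_k$ with $k\ge2$ vanishes on $\Sigma$. By \eqref{eq.dimer}, $\frac12\in Z$.

The set $Z$ is closed. At a limit point of $Z$ there are no zeros in the interior of $\Sigma$, so $\Lambda_k>0$ on the real line for $k\ge2$. Also $\Lambda_1(\mu)=(\mu^2+\gamma^2)^{n/2}$ is nonnegative there. For real $x$, \eqref{eq.T} then gives
\begin{equation}\label{eq.edge}
|\Lambda_k(x\pm\tfrac i2)|^2\ge|\Lambda_1(x+\tfrac{ik}2)|^2>0,
\end{equation}
which excludes zeros on the edges.

The set $Z$ is also open. As $k\to\infty$, the normalised trace of a monomial in $\vec S/k$ tends to its average over the sphere of radius $\frac12$ \cite{Lieb}. On a singlet, $\prod_j(\nu+\frac i2\vec e\cdot\vec\sigma^{(j)})=(\nu^2+\frac14)^{n/2}$ for every unit vector $\vec e$. Hence, for fixed $n$,
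$$k^{-n-1}\Lambda_k(k\nu)\to(\nu^2+\tfrac14)^{n/2}$$
coefficientwise and uniformly in $\gamma$. For all large $k$ and all $\gamma$, the zeros of $\Lambda_k$ therefore have $|{\rm Im}\,\mu|>k/4$. Only finitely many $k$ remain, and their zeros depend continuously on $\gamma$.

It follows that $0\in Z$. At $\gamma=0$ the function $\kappa_k^n/\Lambda_k$ is bounded and analytic on $\Sigma$. By \eqref{eq.kappa} and \eqref{eq.edge} its modulus is at most one on the edges, and the maximum principle gives \eqref{eq.lower}.

{\it Step 3: removing the trace.} Put $\delta(\mu)=\mu^2+k^2/4$ and consider
$$
\mathcal L(\mu)=L_k(\mu+\tfrac i2)\,L_k(\mu-\tfrac i2),\qquad\mathcal L'(\mu)=L_{k+1}(\mu)\,L_{k-1}(\mu)\ \oplus\ \delta(\mu).
$$
In each product the two factors act on the same atom and on different auxiliary spaces. The total auxiliary spaces are $\C^k\otimes\C^k$ and $(\C^{k+1}\otimes\C^{k-1})\oplus\C$, both of dimension $k^2$.

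The atomic matrix elements $\langle q|\mathcal L(\mu)|p\rangle$ and $\langle q|\mathcal L'(\mu)|p\rangle$ define two representations of the free algebra on the symbols $(p,q,\mu)\in\{0,1\}^2\times\C$. Identity \eqref{eq.T}, for all $n$ and all $a_j$, says that they have the same character. By the Brauer-Nesbitt theorem they have the same composition factors. So there are bases, independent of $\mu$, in which $\mathcal L(\mu)$ and $\mathcal L'(\mu)$ are block upper triangular with the same diagonal blocks up to order.

Let $\mu\in\Sigma$. By \eqref{eq.kappa} and \eqref{eq.three}, the product of $\mathcal L'(\mu)$ over $l$ atoms has norm at most $k^2|\delta(\mu)|^l$. The product of any one diagonal block over $l$ atoms is a block of that operator, so its norm is at most $C|\delta(\mu)|^l$. The off-diagonal blocks of $\mathcal L(\mu)$ have norm at most $C|\delta(\mu)|$, because $|\delta(\mu)|$ is comparable to $1+|\mu|^2$ on $\Sigma$. In the block expansion of a product of triangular matrices, each term has fewer than $k^2$ off-diagonal factors. Therefore
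$$\|\mathcal L^{(n)}(\mu)\cdots\mathcal L^{(1)}(\mu)\|\le Cn^{k^2}|\delta(\mu)|^n,$$
with $C$ depending only on $k$.

The partial trace of this product over the second $\C^k$ is $M_k(\mu+\frac i2)\,t_k(\mu-\frac i2)$, where all $a_j=0$. Apply it to $\Omega_n\otimes v$, with $0\le{\rm Im}\,\mu\le\frac12$. By \eqref{eq.lower} and \eqref{eq.kappa},
$$
\|M_k(\mu+\tfrac i2)(\Omega_n\otimes v)\|\le\frac{kCn^{k^2}|\delta(\mu)|^n}{|\kappa_k(\mu-\frac i2)|^n}=kCn^{k^2}|\kappa_k(\mu+\tfrac i2)|^n .
$$
This proves the lemma for imaginary parts in $[\frac12,1]$. For those in $[0,\frac12]$ it follows from \eqref{eq.three}, whose proof did not use the lemma. \qed

\begin{thebibliography}{99}
\bibitem{GLM} V. Giovannetti, S. Lloyd and L. Maccone, Phys. Rev. Lett. {\bf 96}, 010401 (2006).
\bibitem{ZJ} S. Zhou and L. Jiang, PRX Quantum {\bf 2}, 010343 (2021).
\bibitem{KGAD} S. Kurdzia{\l}ek, W. G\'orecki, F. Albarelli and R. Demkowicz-Dobrza\'nski, Phys. Rev. Lett. {\bf 131}, 090801 (2023).
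\bibitem{Guta} M. Gu\c{t}\u{a}, Phys. Rev. A {\bf 83}, 062324 (2011), arXiv:1007.0434.
\bibitem{GK} M. Gu\c{t}\u{a} and J. Kiukas, Commun. Math. Phys. {\bf 335}, 1397 (2015).
\bibitem{GKG} F. Girotti, J. Kiukas and M. Gu\c{t}\u{a}, arXiv:2603.20761.
\bibitem{GG} A. Godley and M. Gu\c{t}\u{a}, Quantum {\bf 7}, 973 (2023).
\bibitem{GGG} F. Girotti, A. Godley and M. Gu\c{t}\u{a}, arXiv:2408.00626.
\bibitem{CG} C. Catana and M. Gu\c{t}\u{a}, arXiv:1403.0116.
\bibitem{MGLG} K. Macieszczak, M. Gu\c{t}\u{a}, I. Lesanovsky and J. P. Garrahan, Phys. Rev. A {\bf 93}, 022103 (2016).
\bibitem{GY} M. Gu\c{t}\u{a} and N. Yamamoto, IEEE Trans. Autom. Control {\bf 61}, 921 (2016).
\bibitem{Yang} Y. Yang, Phys. Rev. Lett. {\bf 123}, 110501 (2019).
\bibitem{AY} A. Altherr and Y. Yang, Phys. Rev. Lett. {\bf 127}, 060501 (2021).
\bibitem{KAD} S. Kurdzia{\l}ek, F. Albarelli and R. Demkowicz-Dobrza\'nski, arXiv:2410.01881.
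\bibitem{MCLZ} Z. Mann, N. Cao, R. Laflamme and S. Zhou, arXiv:2503.07745.
\bibitem{Helstrom} C. W. Helstrom, {\it Quantum Detection and Estimation Theory} (Academic Press, 1976).
\bibitem{BC} S. L. Braunstein and C. M. Caves, Phys. Rev. Lett. {\bf 72}, 3439 (1994).
\bibitem{BDM} V. Bu\v{z}ek, R. Derka and S. Massar, Phys. Rev. Lett. {\bf 82}, 2207 (1999).
\bibitem{GDWB} W. G\'orecki, R. Demkowicz-Dobrza\'nski, H. M. Wiseman and D. W. Berry, Phys. Rev. Lett. {\bf 124}, 030501 (2020).
\bibitem{WBKM} T. Wellens, A. Buchleitner, B. K\"ummerer and H. Maassen, Phys. Rev. Lett. {\bf 85}, 3361 (2000).
\bibitem{BG} D. Burgarth and V. Giovannetti, Phys. Rev. Lett. {\bf 99}, 100501 (2007).
\bibitem{DPS} A. C. Doherty, P. A. Parrilo and F. M. Spedalieri, Phys. Rev. A {\bf 69}, 022308 (2004).
\bibitem{Scarani} V. Scarani, M. Ziman, P. \v{S}telmachovi\v{c}, N. Gisin and V. Bu\v{z}ek, Phys. Rev. Lett. {\bf 88}, 097905 (2002).
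\bibitem{LM} E. Lieb and D. Mattis, J. Math. Phys. {\bf 3}, 749 (1962).
\bibitem{Hulthen} L. Hulth\'en, Ark. Mat. Astron. Fys. {\bf 26A}, No. 11 (1938).
\bibitem{Baxter} R. J. Baxter, {\it Exactly Solved Models in Statistical Mechanics} (Academic Press, 1982).
\bibitem{AJ} N. Andrei and H. Johannesson, Phys. Lett. A {\bf 100}, 108 (1984).
\bibitem{IMP} E. Ilievski, M. Medenjak and T. Prosen, Phys. Rev. Lett. {\bf 115}, 120601 (2015).
\bibitem{KRS} P. P. Kulish, N. Yu. Reshetikhin and E. K. Sklyanin, Lett. Math. Phys. {\bf 5}, 393 (1981).
\bibitem{KR} A. N. Kirillov and N. Yu. Reshetikhin, J. Phys. A {\bf 20}, 1565 (1987).
\bibitem{KP} A. Kl\"umper and P. A. Pearce, Physica A {\bf 183}, 304 (1992).
\bibitem{KNS} A. Kuniba, T. Nakanishi and J. Suzuki, arXiv:1010.1344.
\bibitem{Koz} K. K. Kozlowski, arXiv:1508.05741.
\bibitem{Lieb} E. H. Lieb, Commun. Math. Phys. {\bf 31}, 327 (1973).
\end{thebibliography}

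\end{document}
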